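\documentclass[a4paper,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Fn}{\mathcal{F}_n}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\TV}[1]{\|#1\|_{\mathrm{TV}}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Exact exponents for support detection\\ in the super-resolution of real signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze total-variation minimization for a real, signed train of spikes on the circle, observed up to a frequency $f_c\ge 128$. Suppose that the spikes are at least $2/f_c$ apart and that long intervals contain at most $\rho$ of them per length $1/f_c$. We prove that the effect of an arbitrary real perturbation on the estimate decays with distance at every power $\gamma<1-\rho$, and that the local errors are stable in $\ell_p$ for every $1\le p<1/\rho$. Both ranges are exact, for every $\rho\in(0,1/2]$. For real signals, $2/f_c$ is the exact threshold for optimal support detection under noise bounded in $\ell_2$. At every separation $\kappa/f_c$ with $\kappa>2$, the mass recovered around each spike has minimax-optimal error, and so does its barycenter if the spike is above the noise level. At $\kappa=2$ this fails.
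\end{abstract}

\section{Introduction}

A method for super-resolution should recover a point source accurately even if the signal is large, or poorly modeled, somewhere else. This paper determines to what extent convex programming does so. Let
\begin{equation}
x=\sum_{t_j\in T}a_j\delta_{t_j},\qquad a_j\in\R,
\end{equation}
be a measure on $\mathbb{T}=\R/\Z$, with arbitrary signs and dynamic range. Write $\Fn x$ for the vector of its $n=2f_c+1$ Fourier coefficients $\int e^{-i2\pi kt}\dd x(t)$, $|k|\le f_c$, and let $\lambda_c=1/f_c$. From data $y=\Fn x+z$ with $\|z\|_2\le\delta$ we compute a solution $\hat x$ of
\begin{equation}\label{eq:program}
\min_{\tilde x}\ \TV{\tilde x}\quad\text{subject to}\quad\|\Fn\tilde x-y\|_2\le\delta .
\end{equation}
As $x$ is real we assume $y(-k)=\overline{y(k)}$; symmetrizing the data does not increase the noise. The real part of a feasible measure is then feasible, so every solution is real, even if the program is posed over complex measures.

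Let $\Delta(T)$ be the least distance between two points of $T$. Cand\`es and Fernandez-Granda~\cite{superres} proved that recovery is exact when $\delta=0$, $f_c\ge128$ and
\begin{equation}\label{eq:sep}
\Delta(T)\ge2\lambda_c .
\end{equation}
Under the same condition, Fernandez-Granda~\cite{support} asked how the accuracy at one spike depends on the noise and on the rest of the signal. He bounded the amplitude error by $C\delta$, and the location error by about $\lambda_c\sqrt{\delta/|a_j|}$, whatever the other amplitudes are. The following measure collects the quantities that he estimated, together with the local first moments used in~\cite{noisy}.

\begin{definition}[Error measure]
Let $N_j=\{t:|t-t_j|\le0.1649\lambda_c\}$ and $\psi(t)=\min\{1,f_c^2\dist(t,T)^2\}$. The error measure of $\hat x$ is
\[
\cE=\sum_{t_j\in T}\Big(|a_j-\hat x(N_j)|+f_c\Big|\int_{N_j}(t-t_j)\dd\hat x(t)\Big|\Big)\delta_{t_j}+\psi\,|\hat x| .
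\]
\end{definition}

The three terms record errors in amplitude, errors in location, and spread or spurious mass. The stability results in~\cite{noisy,support,azais,tang,wli} control such quantities through a global norm of the perturbation. They do not say how far an error travels. We find that this is governed by a second parameter of the support.

\begin{definition}[Density]
The set $T$ has density at most $\rho$, with excess $b$, if every interval $I\subset\R$ contains at most $\rho f_c|I|+b$ points of $T+\Z$.
\end{definition}

For example, $\Delta(T)\ge\kappa\lambda_c$ gives $\rho=1/\kappa$ and $b=1$. Call a measure \emph{minimal} if no measure with the same image under $\Fn$ has smaller total variation. Solutions of~\eqref{eq:program} are minimal, and so are solutions of its penalized form, the Beurling lasso. For a measure $\mu$ let $\|\mu\|_{(p)}$ be the $\ell_p$ norm of the numbers $|\mu|([k\lambda_c,(k+1)\lambda_c))$, $0\le k<f_c$.

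\begin{theorem}\label{thm:main}
Let $f_c\ge128$. Let $x$ be real, and let $T$ satisfy~\eqref{eq:sep} and have density at most $\rho\in(0,1/2]$ with excess $b$. Let $\hat x$ be a real minimal measure, and let $r$ be any real measure with $\Fn\hat x=\Fn(x+r)$. Then
\begin{align*}
\text{(i)}\quad&\int\frac{\dd\cE(t)}{(1+f_c|t-\tau|)^{\gamma}}\le C_1\int\frac{\dd|r|(t)}{(1+f_c|t-\tau|)^{\gamma}}
&&\text{for all }\tau\in\mathbb{T}\text{ and }0\le\gamma<1-\rho,\\
\text{(ii)}\quad&\|\cE\|_{(p)}\le C_2\|r\|_{(p)}&&\text{for all }1\le p<1/\rho .
\end{align*}
Here $|t-\tau|$ is the distance on $\mathbb{T}$, $C_1$ depends only on $\gamma,\rho,b$, and $C_2$ only on $p,\rho,b$.
\end{theorem}

The measure $r$ may contain noise, unresolved clusters or diffuse background. If it lies at distance $R\lambda_c$ from a spike, then by (i) the error at that spike is $O(R^{-\gamma}\TV{r})$. The exponent decreases with $\rho$ because well-separated spikes can focus an error onto their neighbors. The next result shows that the theorem measures this effect exactly.

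\begin{theorem}\label{thm:sharp}
For each $\rho\in(0,1/2]$ there is a constant $C$ with the following property. For all integers $R$ with $C\le R\le f_c/8$ there are real measures $x$ and $r\ne0$ such that $T$ contains $t_0=0$, satisfies~\eqref{eq:sep} and has density at most $\rho$ with excess $4$, the minimal measure $\hat x$ with data $\Fn(x+r)$ is unique, $r$ is supported at distance at least $R\lambda_c$ from $t_0$, and
\[
|a_0-\hat x(N_0)|\ge C^{-1}R^{-(1-\rho)}\TV{r}.
\]
As $R\to\infty$, these examples violate (i) for every $\gamma\ge1-\rho$ and (ii) for every $p\ge1/\rho$. If $2/\rho$ is an integer, they satisfy $\Delta(T)\ge\lambda_c/\rho$.
\end{theorem}

Noise bounded in $\ell_2$ corresponds to $p=2$, which is critical when $\rho=1/2$. The constant $2$ in~\eqref{eq:sep} can be lowered for exact recovery~\cite{fg16}, but it is the true threshold for optimal support detection.

\begin{theorem}\label{thm:threshold}
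(a) Let $\kappa>2$ and $f_c\ge128$, and let $x$ be real with $\Delta(T)\ge\kappa\lambda_c$. Every solution of~\eqref{eq:program} satisfies $\|\cE\|_{(2)}\le C_\kappa\delta/\sqrt n$. In particular,
\[
|a_j-\hat x(N_j)|\le\frac{C_\kappa\delta}{\sqrt n},\qquad\text{and}\qquad
\Big|\frac{1}{\hat x(N_j)}\int_{N_j}(t-t_j)\dd\hat x\Big|\le\frac{2C_\kappa\delta}{\sqrt n\,|a_j|}\lambda_c\quad\text{if }|a_j|>\frac{2C_\kappa\delta}{\sqrt n}.
\]
(b) For every large $f_c$ there are a real $x$ satisfying~\eqref{eq:sep} and noise with $\|z\|_2=\delta>0$ for which the solution of~\eqref{eq:program} is unique and $|a_0-\hat x(N_0)|\ge C^{-1}\delta\sqrt{\log n/n}$, with $C$ a numerical constant.
\end{theorem}

Part (a) is Theorem~\ref{thm:main}(ii) with $\rho=1/\kappa$ and $p=2$. Indeed, let $r$ be the low-pass projection of $\hat x-x$. Its density has $L_2$ norm at most $2\delta$, so $\|r\|_{(2)}\le2\delta\sqrt{\lambda_c}$. No estimator can improve these rates, since changing $a_j$ by $\delta/\sqrt n$, or $t_j$ by $\delta\lambda_c/(2\pi\sqrt n|a_j|)$, moves the data by at most $\delta$.

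Errors that are linear in the noise were obtained for convex programs by Duval and Peyr\'e~\cite{duval}, for sufficiently small noise under a nondegeneracy condition, and by Li and Tang~\cite{litang}, for Gaussian noise and a restricted dynamic range. Fannjiang, Li and Liao~\cite{music} reach the minimax rates with a subspace method, for separation about $4\lambda_c$ and small noise. They point out that the bounds of~\cite{support,azais} fall short of these rates. Theorem~\ref{thm:threshold} closes that gap for real signals, with no condition on the weakest spike. These earlier works allow complex amplitudes. Our lower bounds cover that setting too, but our upper bounds use sign changes, and we do not prove them for complex amplitudes.

The main new ingredient is Lemma~\ref{lem:sector}, which confines a certain analytic function to a sector of half-angle $\pi\rho/2+o(1)$. Its proof writes a dual polynomial as the cosine of a conformal map. Such representations go back to Akhiezer--Levin and Marchenko--Ostrovskii; see~\cite{comb}. Passing from a sector condition to norm inequalities is a classical device in the theory of conjugate functions~\cite{helson,essen}.

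\section{Proof of Theorem~\ref{thm:main}}

For the rest of the paper we put $m=f_c$ and dilate the circle to length $2m$, so that $\lambda_c=2$. We regard sets and functions as $2m$-periodic on $\R$, and we integrate measures over one period. The points of $T$ are now at least $4$ apart, and an interval $I$ contains at most $\rho|I|/2+b$ of them. Constants $C$ never depend on $m$, $T$ or the measures.

Let $\cP_l$ be the space of real trigonometric polynomials with frequencies $\pi k/m$, $|k|\le l$, and let $\cB$ be the unit ball of $\cP_m$ in the uniform norm. By Bernstein's inequalities, $\|q'\|_\infty\le\pi$ and $|q(\zeta)|\le e^{\pi|\Im\zeta|}$ for $q\in\cB$. By the Hahn--Banach theorem, a linear functional on $\cP_m$ is represented by a real measure $\nu$ of the same norm, and its maximizers $q\in\cB$ satisfy $\nu=q|\nu|$. In particular $\hat x=\hat q|\hat x|$ for some $\hat q\in\cB$.

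For $\zeta=t+iH$ with $H\ge1$, consider the periodic Poisson kernel
\[
P_\zeta(u)=\frac1\pi\sum_{l\in\Z}\frac{H}{(u+2ml-t)^2+H^2}.
\]
If a real measure $h$ annihilates $\cP_{m-1}$, define
\[
F_h(\zeta)=\frac1m\sum_{k\ge m}e^{i\pi k\zeta/m}\int e^{-i\pi ku/m}\dd h(u).
\]
Then $h=\Re F_h$ on $\R$ as distributions. For $q\in\cP_m$ the product $qF_h$ has no negative frequencies, and therefore
\begin{equation}\label{eq:poisson}
\int qP_\zeta\dd h=\Re\big(q(\zeta)F_h(\zeta)\big).
\end{equation}
We say that $(q,h)$ is an \emph{aligned pair} if $q\in\cB$, $h$ is a nonzero real measure that annihilates $\cP_{m-1}$, and $h=q|h|$ outside $T$. The next lemma is proved in Section~\ref{sec:sector}.

\begin{lemma}\label{lem:sector}
For each $\epsilon\in(0,1/2)$ there is $H=H(\epsilon,b)\ge1$ such that every aligned pair satisfies
\[
|q(\zeta)|\ge1,\qquad F_h(\zeta)\ne0,\qquad\big|\arg\big(q(\zeta)F_h(\zeta)\big)\big|\le\pi\rho/2+\epsilon\qquad\text{when }\Im\zeta=H .
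\]
\end{lemma}

Put $\eta=\pi\rho/2+5\epsilon$. Choose $\epsilon$ so that $\eta+\pi\gamma/2<\pi/2$ in case (i), and $p\eta<\pi/2$ in case (ii), and fix the corresponding $H$. Set
\[
h=\hat x-x-r,\qquad\Phi=\hat qF_h,\qquad\beta(\zeta)=\int P_\zeta\dd|r| .
\]
The measure $h$ annihilates all of $\cP_m$, so $\Phi$ has only positive frequencies. The pair $(\hat q,h)$ is not aligned, because of $r$. The first of the following lemmas deals with this, and the second relates $F_h$ to the error.

\begin{lemma}\label{lem:dichotomy}
At each $\zeta$ with $\Im\zeta=H$, either $|F_h(\zeta)|\le2\beta(\zeta)/\epsilon^2$, or else $|\hat q(\zeta)|\ge1/2$ and $|\arg\Phi(\zeta)|\le\eta$.
\end{lemma}

\begin{lemma}\label{lem:local}
If $\Im\zeta=H$, then $\int P_\zeta\dd\cE\le C\big(|F_h(\zeta)|+\beta(\zeta)\big)$.
\end{lemma}

We evaluate all functions at $t+iH$ and integrate in $t$ over a period. Let $S$ be the set where the second alternative of Lemma~\ref{lem:dichotomy} holds. Then $|F_h|\le2|\Phi|$ on $S$, and $|F_h|+|\Phi|\le C\beta$ off $S$.

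For (i), let $\omega$ be the weight in the statement, and set
\[
\Upsilon(t)=\big(m(1-e^{-1/m}e^{i\pi(t-\tau)/m})\big)^{-\gamma}.
\]
This function has no negative frequencies, $|\arg\Upsilon|\le\pi\gamma/2$, and $|\Upsilon|$ is comparable to $\omega$. Hence
\[
0=\Re\int\Phi\Upsilon\ge\cos(\eta+\pi\gamma/2)\int_S|\Phi\Upsilon|-\int_{S^c}|\Phi\Upsilon| ,
\]
which gives $\int\omega|F_h|\le C\int\omega\beta$. Since $\omega(t)/\omega(u)\le(1+|t-u|)^\gamma$ and $\gamma<1$, the integral $\int\omega(t)P_{t+iH}(u)\dd t$ is comparable to $\omega(u)$. Integrating Lemma~\ref{lem:local} against $\omega$ proves (i).

For (ii), following~\cite{essen}, let $U(w)=|w|^p\cos(p\arg w)$ if $|\arg w|\le\pi/p$, and $U(w)=-|w|^p$ otherwise. Both pieces are superharmonic, they agree to first order along the dividing rays, and the means of $U$ on circles about $0$ are nonpositive. Thus $U$ is superharmonic on $\C$. As $\Phi(i\infty)=0$,
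\[
0\ge\int U(\Phi)\ge\cos(p\eta)\int_S|\Phi|^p-\int_{S^c}|\Phi|^p ,
\]
so $\int|F_h|^p\le C\int\beta^p$. For a positive measure $\mu$, the $L_p$ norm of $t\mapsto\int P_{t+iH}\dd\mu$ is comparable to $\|\mu\|_{(p)}$, by positivity and Young's inequality. Lemma~\ref{lem:local} now gives (ii).

\subsection{Proof of Lemma~\ref{lem:dichotomy}}

Fix $\zeta$ and define a convex function of $F\in\C$ by
\[
G(F)=\max_{q\in\cB}\Big\{\int qP_\zeta\dd x+\Re\big(Fq(\zeta)\big)\Big\}.
\]
With respect to the pairing $\Re(Fc)$, its subgradients at $F$ are the values $c=q(\zeta)$ of the maximizers. Let $F\neq0$, let $q$ be a maximizer, and let $\nu=q|\nu|$ represent the functional in braces. The function $1/P_\zeta$ belongs to $\cP_1$ and vanishes at $\zeta$. Testing on $\cP_{m-1}/P_\zeta$ shows that $h'=\nu/P_\zeta-x$ annihilates $\cP_{m-1}$. Evaluation at $\zeta$ maps $\cP_m$ onto $\C$, so $F_{h'}(\zeta)=F$ by~\eqref{eq:poisson}. Thus $(q,h')$ is aligned, and Lemma~\ref{lem:sector} gives
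\begin{equation}\label{eq:subgrad}
|c|\ge1\quad\text{and}\quad|\arg(cF)|\le\pi\rho/2+\epsilon\qquad\text{for }F\ne0,\ c\in\partial G(F).
\end{equation}

Now take $F=F_h(\zeta)$. By~\eqref{eq:poisson} the functional equals $\int qP_\zeta\dd(\hat x-r)$, so $\hat q$ maximizes it up to $2\beta(\zeta)$. In other words, $\hat q(\zeta)$ is a $2\beta(\zeta)$-subgradient of $G$ at $F$. The Br{\o}ndsted--Rockafellar theorem~\cite{br} provides $F_1$ and $c_1\in\partial G(F_1)$ with
\[
|F_1-F|\le2\beta(\zeta)/\epsilon,\qquad|c_1-\hat q(\zeta)|\le\epsilon .
\]
If $|F|>2\beta(\zeta)/\epsilon^2$, then $|F_1-F|<\epsilon|F|$. Applying~\eqref{eq:subgrad} at $F_1$, we get $|\hat q(\zeta)|\ge1-\epsilon$ and $|\arg\Phi(\zeta)|\le\pi\rho/2+\epsilon+2\arcsin\epsilon\le\eta$.

\subsection{Proof of Lemma~\ref{lem:local}}

We adapt the argument of~\cite{noisy} to a weighted measure. We use the certificate of~\cite{superres}, as stated in~\cite[Lemma~2.4]{noisy}, after taking real parts: if $m\ge128$ and~\eqref{eq:sep} holds, then for all signs $v_j=\pm1$ there is $q_v\in\cP_m$ with
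\[
q_v(t_j)=v_j,\qquad|q_v|\le1-c_0\psi ,
\]
where $c_0>0$ is a numerical constant. It follows that $q_v'(t_j)=0$ and $v_jq_v''(t_j)\le-c_0/2$.

Let $\nu=P_\zeta\cdot(\hat x-x)$ and $E=|F_h(\zeta)|+\beta(\zeta)$. By~\eqref{eq:poisson}, $|\int q\dd\nu|\le CE$ for every $q\in\cB$. If $v_j$ is the sign of $a_j$, then
\[
CE\ge\int(\hat q-q_v)\dd\nu=\int(1-q_v\hat q)P_\zeta\dd|\hat x|+\sum_jP_\zeta(t_j)\big(|a_j|-\hat q(t_j)a_j\big)\ge c_0\int\psi\dd|\nu| .
\]
Write $A_j=\nu(N_j)$ and $A_j'=\int_{N_j}(t-t_j)\dd\nu$. By Taylor's formula and Bernstein's inequality, every $q\in\cB$ satisfies
\[
\Big|\sum_j\big(q(t_j)A_j+q'(t_j)A'_j\big)\Big|\le\Big|\int q\dd\nu\Big|+C\int\psi\dd|\nu|\le CE .
\]
Take first $q=q_v$ with $v_j$ the sign of $A_j$, and then $q=-q_v'/\pi$ with $v_j$ the sign of $A'_j$. This yields $\sum_j(|A_j|+|A'_j|)\le CE$. Finally, $P_\zeta(t_j)/P_\zeta$ and its first two derivatives are uniformly bounded on $N_j$. Expanding this function at $t_j$ gives
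\[
P_\zeta(t_j)\,\cE(\{t_j\})\le C\Big(|A_j|+|A'_j|+\int_{N_j}\psi\dd|\nu|\Big).
\]
We sum over $j$ and add $\int\psi P_\zeta\dd|\hat x|=\int\psi\dd|\nu|$ to conclude.

\section{Proof of Lemma~\ref{lem:sector}}\label{sec:sector}

An \emph{alternant} of $q\in\cB$ is a strictly increasing sequence $(u_k)_{k\in\Z}$ with $u_{k+2m}=u_k+2m$, together with a $2m$-periodic set $D\subset\Z$ of \emph{defects}, such that
\[
q(u_k)=(-1)^k\quad\text{for }k\notin D,\qquad u_k\in T\quad\text{for }k\in D .
\]
Given an alternant, take $\Pi\in\cP_m$ with zeros $u_k$ and $(-1)^k\Pi'(u_k)>0$. The partial fraction expansion of $1/\Pi$ shows that
\begin{equation}\label{eq:circuit}
h=\sum_{k=1}^{2m}\frac{\delta_{u_k}}{\Pi'(u_k)}\quad\text{annihilates }\cP_{m-1},\qquad F_h=\frac{i}{\pi\Pi}.
\end{equation}
So $(q,h)$ is aligned.

Conversely, let $(q,h)$ be any aligned pair. Then $q$ is not constant. Otherwise $h$ would have one sign off $T$. Testing it on a nonnegative polynomial of degree $|T|\le m/2$ that vanishes exactly on $T$ would show that it is supported on $T$, whereas a nonzero measure annihilating $\cP_{m-1}$ needs at least $2m$ points. It follows that $h$ has finite support. Every vector in a subspace of $\R^N$ is a sum of vectors of the subspace that have minimal support and whose nonzero entries agree with it in sign~\cite{rock}. Here the minimal supports have exactly $2m$ points, so $h$ is a sum of measures~\eqref{eq:circuit} coming from alternants of $q$. The sector in Lemma~\ref{lem:sector} is convex, and it therefore suffices to treat~\eqref{eq:circuit}.

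The \emph{blocks} of $D$ are the connected components of $\bigcup_{k\in D}[k-1,k+1]$. An interval $[k,k+1]$ with $k,k+1\notin D$ is a \emph{free edge}. We call $D$ \emph{sparse} if each block contains either a single defect or exactly two defects $k,k+2$.

A nonconstant $q\in\cB$ is \emph{regular}, with defect set $D$, if $D$ is sparse and $2m$-periodic, and $q'$ has $2m$ real zeros per period, which can be listed with multiplicity as $\dots\le s_k\le s_{k+1}\le\dots$ so that
\begin{equation}\label{eq:regular}
q(s_k)=(-1)^k\quad\text{for }k\notin D,\qquad s_{k+3}-s_{k-1}\ge4\quad\text{whenever }k,k+2\in D .
\end{equation}
In that case we define $\alpha_k\in[0,1]$ by $q(s_k)=(-1)^k\cos\pi\alpha_k$. If $q$ has an alternant with sparse $D$, then it is regular with the same $D$. Indeed, we may take $s_k=u_k$ for $k\notin D$, Rolle's theorem supplies $s_k\in(u_{k-1},u_{k+1})$ for $k\in D$, and the inequality in~\eqref{eq:regular} follows from the separation of $T$.

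We need four lemmas. In this section all constants $C$ are numerical.

\begin{lemma}\label{lem:map}
Let $q$ be regular. There is a conformal map $\varphi$ from the upper half-plane $\C_+$ onto $\Omega=\C_+\setminus q^{-1}([-1,1])$, continuous up to $\R$, such that $q(\varphi(w))=\cos\pi w$ and $\varphi(w)-w$ is bounded and $2m$-periodic. It is real on $\R$ outside the intervals $(k-\alpha_k,k+\alpha_k)$ and analytic on each of them, and
\[
\varphi(k\pm\alpha_k)=s_k,\qquad\varphi(k+v)=\varphi(k-v)\quad\text{for }|v|\le\alpha_k .
\]
\end{lemma}

Thus $\varphi$ folds $[k-\alpha_k,k+\alpha_k]$ onto a slit $\Gamma_k$ with base $s_k$ and tip $\xi_k=\varphi(k)$. Let $\sigma=\Im\varphi\ge0$ on $\R$. This function vanishes outside the blocks, and for $k\in D$ it is even about $k$ on $[k-1,k+1]$. By the Schwarz formula,
\begin{equation}\label{eq:schwarz}
\varphi(w_2)-\varphi(w_1)=w_2-w_1+\frac1\pi\int_\R\sigma(u)\Big(\frac1{u-w_2}-\frac1{u-w_1}\Big)\dd u .
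\end{equation}
Call $W=[l,l+\ell]$ \emph{isolated} if $[l-1,l]$ and $[l+\ell,l+\ell+1]$ are free edges. Every block is isolated. For $w\in W$ put
\[
f^W(w)=\frac1\pi\int_{\R\setminus W}\frac{\sigma(u)}{(u-w)^2}\dd u .
\]

\begin{lemma}\label{lem:field}
Let $q$ be regular. Every block $B$ has $\int_B\sigma\le\pi$. Every isolated $W=[l,l+\ell]$ satisfies
\[
f^W(w)\le\frac{C}{1+\dist(w,\partial W)}\quad\text{on }W,\qquad s_{l+\ell}-s_l<\tfrac43\max\{3,\ell\}.
\]
\end{lemma}

\begin{lemma}\label{lem:sparse}
The defect set of every alternant of every $q\in\cB$ is sparse.
\end{lemma}

\begin{lemma}\label{lem:sum}
For any alternant and any $k\in D$, the slit $\Gamma_k$ and the segment $[s_{k-1},s_{k+1}]$ lie within distance $C$ of $u_k$. The numbers $d_k=u_k-\Re\xi_k$ satisfy, for every bounded interval $I$,
\[
\Big|\sum_{k\in D:\,u_k\in I}d_k\Big|\le\#(T\cap I)+C\log(2+|I|).
\]
\end{lemma}

The coefficient $1$ in front of $\#(T\cap I)$ is what makes the exponents exact.

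We now finish the proof of Lemma~\ref{lem:sector} for the measure~\eqref{eq:circuit}. By Lemma~\ref{lem:sparse}, $q$ is regular. Let $w=\varphi^{-1}(\zeta)$ and $g(\zeta)=\sin(\pi w)/\Pi(\zeta)$ for $\zeta\in\Omega$, so that
\[
qF_h=\pi^{-1}\,i\cot(\pi w)\,g .
\]
Lemma~\ref{lem:sum} gives $\sigma\le C$. For large $H=\Im\zeta$ we therefore have $\zeta\in\Omega$ and $\Im w\ge H-C$. Hence $|q(\zeta)|\ge\sinh(\pi\Im w)\ge1$ and $i\cot\pi w=1+O(e^{-2\pi H})$.

It remains to estimate $\arg g$. The polynomial $1-q^2$ has $4m$ zeros per period. They are the double zeros $u_k$ for $k\notin D$, and the pairs $\xi_k,\bar\xi_k$ for $k\in D$. Since $g^2=(1-q^2)/\Pi^2$, the product formula for the sine gives, with symmetric summation,
\[
\log g=\text{const}+\sum_{k\in D}L_k,\qquad L_k(\zeta)=\frac12\log\frac{(\zeta-\xi_k)(\zeta-\bar\xi_k)}{(\zeta-u_k)^2}.
\]
Here $L_k$ is the branch that vanishes at infinity and is analytic off $\Gamma_k$, its mirror image and $[s_{k-1},s_{k+1}]$. On the image of the interior of a free edge $[l,l+1]$, every $L_k$ is real, and $\sin\pi w$ and $\Pi$ both have sign $(-1)^l$. The constant may thus be taken real. By Lemma~\ref{lem:sum}, $L_k(\zeta)=d_k/(\zeta-u_k)+O(|\zeta-u_k|^{-2})$ for large $H$. So for $\zeta=t+iH$,
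\[
\arg g(\zeta)=-\sum_{k\in D}\frac{Hd_k}{(t-u_k)^2+H^2}+O(1/H)
=-\int_0^\infty\frac{2H\lambda}{(\lambda^2+H^2)^2}\sum_{k\in D:\,|u_k-t|\le\lambda}d_k\dd\lambda+O(1/H).
\]
The inner sum is at most $\rho\lambda+b+C\log(2+\lambda)$ in absolute value. We obtain
\[
|\arg g(\zeta)|\le\frac{\pi\rho}{2}+C\,\frac{b+\log H}{H},
\]
and Lemma~\ref{lem:sector} follows on taking $H$ large.

\subsection{Proof of Lemma~\ref{lem:map}}

Compactify the cylinder $\C/2m\Z$ by adding $\pm i\infty$. Then $q$ is a rational function of degree $2m$, with a pole of order $m$ at each added point, and its finite critical values lie in $[-1,1]$. The preimage of the complement of $[-1,1]$ therefore consists of two discs, one on each side of the real axis. Each is an $m$-sheeted cover branched only at its pole. The same holds for $\cos\pi w$. The isomorphism between the two upper covers lifts to a conformal map $\varphi:\C_+\to\Omega$ with $q\circ\varphi=\cos\pi w$, such that $\varphi(w)-w$ is periodic and has a limit at $i\infty$. It extends continuously to $\R$ because $q^{-1}([-1,1])$ is a finite graph on the cylinder.

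This graph is connected and contains the real axis, and it can branch only at the points $s_k$. If $0<\alpha_k<1$, then $s_k$ is a simple zero of $q'$ and a local maximum of $(-1)^kq$. If $\alpha_k=1$, then $s_{k-1}=s_k=s_{k+1}$, and this zero of $q'$ has multiplicity exactly three by~\eqref{eq:regular}. In both cases exactly one arc of the graph leaves $s_k$ into $\C_+$, and $(-1)^kq$ increases along it. The remaining critical points are simple with $|q|=1$, and no arc enters $\C_+$ there.

These arcs are disjoint because $q'\ne0$ in $\C_+$. They cannot return to $\R$ because $\Omega$ is connected. Each of them is thus a slit that ends where $(-1)^kq=1$.

As $w$ runs along $\R$, the point $\varphi(w)$ traverses the real axis once and each slit twice, and $\pi w$ increases by the total variation of $\arccos q$. The increment of $w$ is $1$ from $s_k$ to $s_{k+1}$ if $[k,k+1]$ is a free edge. For $k\in D$ it is $1-\alpha_k$ from $s_{k-1}$ to $s_k$, then $\alpha_k$ on each side of the slit, and $1-\alpha_k$ from $s_k$ to $s_{k+1}$. After translating $w$ by an even integer we obtain the stated boundary values. Analyticity on the folded intervals follows from $q'\ne0$ in $\C_+$.

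\subsection{Proof of Lemma~\ref{lem:field}}

For a block $B$, let $M_B$ be the least constant such that
\[
\frac1\pi\int_B\frac{\sigma(u)}{(u-w)^2}\dd u\le\frac{M_B}{(1+\dist(w,B))^2}\qquad\text{for real $w$ with }\dist(w,B)\ge1 .
\]
Let $M=\max_BM_B$, which is finite by periodicity; put $M=0$ if there are no blocks. We claim that $M<1$.

Let $W$ be isolated, translated to $[0,\ell]$. Blocks have length at least $2$ and are at least $1$ apart. The successive blocks on either side of $W$ are therefore at distance at least $1,4,7,\dots$ from it, and
\begin{equation}\label{eq:ext}
f^W(w)\le M\sum_{j\ge0}\Big(\frac1{(2+3j+w)^2}+\frac1{(2+3j+\ell-w)^2}\Big).
\end{equation}
Consequently
\[
\int_Wf^W\le M\Theta(\ell),\qquad\Theta(\ell)=2\sum_{j\ge0}\Big(\frac1{2+3j}-\frac1{2+3j+\ell}\Big).
\]
The function $\Theta$ is increasing and strictly concave, with $\Theta(0)=0$ and $\Theta(3)=1$. Let $w_1\uparrow0$ and $w_2\downarrow\ell$ in~\eqref{eq:schwarz}. This gives
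\begin{equation}\label{eq:length}
\varphi(\ell)-\varphi(0)\le\ell+M\Theta(\ell)-\frac1\pi\int_W\sigma(u)\Big(\frac1u+\frac1{\ell-u}\Big)\dd u .
\end{equation}

\emph{Blocks with two defects.} Let $B=[0,4]$. The left side of~\eqref{eq:length} is at least $4$ by~\eqref{eq:regular}. Since $\sigma$ is even about $1$ and about $3$, we get
\[
\frac1\pi\int_{-1}^1\big(\sigma(1+v)+\sigma(3+v)\big)\Big(\frac1{1-v^2}+\frac13\Big)\dd v\le M\Theta(4).
\]
If $\dist(w,B)\ge1$, the distance $d$ from $w$ to either defect satisfies $d\ge1+\dist(w,B)\ge2$. Moreover,
\[
\frac{d^2}2\Big(\frac1{(d-v)^2}+\frac1{(d+v)^2}\Big)\le\sum_{j\ge0}\frac{2j+1}{4^j}v^{2j}\le\frac34\Big(\frac1{1-v^2}+\frac13\Big).
\]
Thus $M_B\le\frac34\Theta(4)M$, and $\frac34\Theta(4)<1$ by strict concavity. So if $M>0$, it is attained by a block with one defect.

\emph{Blocks with one defect.} Let $B=[-1,1]$, let $(-\alpha,\alpha)$ be its folded interval, and let $\sigma_0=\sigma\mathbf{1}_B$. The right side of~\eqref{eq:ext} is convex, so its maximum is at an endpoint. Hence $f^B\le(4\pi^2/27-1)M\le M/2$ on $B$. Define
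\[
\Lambda\chi(u)=\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{\chi(u)-\chi(v)}{(u-v)^2}\dd v .
\]
Differentiating~\eqref{eq:schwarz} gives $\Re\varphi'=1+f^B-\Lambda\sigma_0$ on $(-\alpha,\alpha)$. There $\varphi'$ is odd and $\Lambda\sigma_0$ is even. Taking even parts, we find $\Lambda\sigma_0\le1+M/2$.

The function $\chi(u)=\sqrt{(1-u^2)_+}$ satisfies $\Lambda\chi=1$ on $(-1,1)$. A positive maximum of $\sigma_0-(1+M/2)\chi$ would lie in $(-\alpha,\alpha)$, and $\Lambda$ of this difference would be strictly positive there, which is impossible. So $\sigma_0\le(1+M/2)\chi$. For $|w|\ge2$,
\[
\frac{w^2}\pi\int_{-1}^1\frac{\chi(u)}{(u-w)^2}\dd u=w^2\Big(\frac{|w|}{\sqrt{w^2-1}}-1\Big)\le4\Big(\frac2{\sqrt3}-1\Big)<\frac58 .
\]
We conclude that $M\le\frac58(1+M/2)$, that is, $M\le10/11$.

The bound on $\int_B\sigma$ follows by letting $w\to\infty$ in the definition of $M_B$. The bound on $f^W$ follows from~\eqref{eq:ext}. The last assertion follows from~\eqref{eq:length}, since $\Theta(\ell)\le\max\{1,\ell/3\}$.

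\subsection{Proof of Lemma~\ref{lem:sparse}}

Let $\mathcal K_1\subset\cB$ be the set of regular polynomials. It is closed: a limit takes both values $\pm1$, so it is nonconstant, and along a subsequence $D$ is fixed and the $s_k$ converge. Let $\mathcal K_2$ be the closure of the set of polynomials that have an alternant whose defect set is not sparse. We show that $\mathcal K_1\cap\mathcal K_2=\emptyset$, and then use connectedness to show that $\mathcal K_2=\emptyset$.

\emph{The two sets are disjoint.} Suppose that $q$ lies in both. It is regular with defect set $D=\{k:\alpha_k>0\}$. It is also a limit of polynomials whose alternants share a defect set $D'$ that is not sparse, and converge to a nondecreasing sequence $(u_k)$. We have $q(u_k)=(-1)^k$ for $k\notin D'$, and the $u_k$ with $k\in D'$ are distinct points of $T$. There are at most $m/2$ of these per period, so $D'$ has free edges.

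Let $[k,k+1]$ be a free edge of $D'$. Then $[u_k,u_{k+1}]$ contains an interval with $|q|<1$ inside and opposite values $\pm1$ at the ends. This interval has no interior critical point, because a critical point with $|q|<1$ lies between two critical points that have the same value $\pm1$. It therefore equals $[s_l,s_{l+1}]$ for some $l$. One of $l,l+1$ is not in $D$, and the opposite values then force $\alpha_l=\alpha_{l+1}=0$. In this way we assign to each free edge of $D'$ a free edge $[l,l+1]$ of $D$, periodically and in increasing order.

Between two consecutive free edges of $D'$ lies an interval $[k,k+\ell']$, which is a block of $D'$ or a single point. Between the two assigned edges lies an interval $[l,l+\ell]$ that is isolated for $D$, and
\[
[u_k,u_{k+\ell'}]\subset[s_l,s_{l+\ell}].
\]
Over one period the lengths $\ell$ and the lengths $\ell'$ have the same sum. Let $N$ be the number of elements of $D'$ in $[k,k+\ell']$. Then $\ell'\le2N$ and $s_{l+\ell}-s_l\ge4(N-1)$. There are four cases.
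\begin{itemize}
\item If $N=0$, then $\ell\ge0=\ell'$.
\item If $N=1$, the approximating polynomials have three critical points in the corresponding interval. So $q'$ has three zeros, with multiplicity, in $[s_l,s_{l+\ell}]$, and $\ell\ge2=\ell'$.
\item If $N=2$ and $\ell'=4$, then $s_{l+\ell}-s_l\ge4$, and Lemma~\ref{lem:field} gives $\ell\ge4=\ell'$.
\item Otherwise $N\ge3$, or $N=2$ and $\ell'=3$. Then $\ell'\ge3$ and $4(N-1)\ge\frac43\ell'$, and Lemma~\ref{lem:field} gives $\ell>\ell'$.
\end{itemize}
The last case occurs because $D'$ is not sparse. This contradicts the equality of the sums.

\emph{Connectedness.} Let $c_m(q)$ be the coefficient of $e^{i\pi t}$ in $q$. For $(a,F)\in\R^{|T|}\times(\C\setminus\{0\})$, let $\mathcal M(a,F)$ be the set of maximizers over $\cB$ of
\[
q\mapsto\sum_ja_jq(t_j)+\Re\big(Fc_m(q)\big).
\]
Let $\nu$ represent this functional with the same norm. Each maximizer forms an aligned pair with $\nu-\sum_ja_j\delta_{t_j}$, so it has an alternant and lies in $\mathcal K_1\cup\mathcal K_2$. Conversely, let $q$ have an alternant, and take $h$ from~\eqref{eq:circuit}. On $\cP_m$ this measure acts as $\Re(Fc_m(\cdot))$, where $F\ne0$ because it has only $2m$ atoms. Then $q\in\mathcal M(a,F)$ with $a_j=-h(\{t_j\})$.

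Each $\mathcal M(a,F)$ is nonempty and convex, so it lies entirely in $\mathcal K_1$ or entirely in $\mathcal K_2$. By compactness of $\cB$, the parameters of each kind form a closed set. The parameter space is connected. The first kind occurs, since $\cos\pi t$ is regular and has an alternant. So the second kind does not occur, and $\mathcal K_2=\emptyset$.

\subsection{Proof of Lemma~\ref{lem:sum}}

By Lemma~\ref{lem:sparse}, $q$ is regular with the defect set $D$ of the alternant. Given a block $B$, draw the semicircle in $\C_+$ whose endpoints lie $1/2$ beyond those of $B$. It stays at distance at least $1/2$ from every block. By~\eqref{eq:schwarz} and Lemma~\ref{lem:field}, $|\varphi'|\le C$ on it. Its image is an arc of length at most $C$ with real endpoints, which meets no slit and encloses $\varphi(B)$. So $\varphi(B)$ has diameter at most $C$. This proves the first assertion, and shows that $|d_k|\le C$.

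For $l\in D$ and $|w-l|\ge1$ set
\[
f_l(w)=\frac1\pi\int_{l-1}^{l+1}\frac{\sigma(u)}{(u-w)^2}\dd u .
\]
This function is even about $l$ and decreases with $|w-l|$. For $k\in D$ we have $u_k<u_{k+1}=\varphi(k+1)$. Take real parts in~\eqref{eq:schwarz} with $w_1=k$ and $w_2=k+1$. The principal value of $\int_{k-1}^{k+1}\sigma(u)/(u-k)\dd u$ vanishes by symmetry, and so
\begin{equation}\label{eq:dk}
d_k\le\varphi(k+1)-\Re\varphi(k)=1-\int_{k+1}^\infty f_k+\sum_{l\in D\setminus\{k\}}\int_k^{k+1}f_l .
\end{equation}
No two defects are adjacent. By monotonicity, the contribution of $f_l$ to the other defects is thus largest when they occupy all of $l\pm2,l\pm4,\dots$ In that case the intervals $[k,k+1]$ to the right of $l$, together with the reflections about $l$ of those to the left, tile $[l+1,\infty)$. Hence
\begin{equation}\label{eq:tile}
\sum_{k\in D\setminus\{l\}}\int_k^{k+1}f_l\le\int_{l+1}^\infty f_l .
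\end{equation}

Let $W$ be an isolated interval with $N$ defects, and sum~\eqref{eq:dk} over them. By~\eqref{eq:tile}, the terms coming from slits in $W$ have a nonpositive total. Lemma~\ref{lem:field} then gives
\[
\sum_{k\in D\cap W}d_k\le N+\sum_{k\in D\cap W}\int_k^{k+1}f^W\le N+C\log(2+N).
\]
The same bound for $-\sum d_k$ follows by reflection, starting from $u_k>\varphi(k-1)$. Finally, the defects with $u_k\in I$ make up consecutive whole blocks once at most two of them are removed. Their number is at most $\#(T\cap I)\le1+|I|/4$, and the lemma follows.

\section{Proof of the lower bounds}

We keep the circle of length $2m$, with fundamental domain $[-m,m)$. Constants may now depend on $\rho$, $\gamma$ and $p$. All our estimates $\hat x$ will be alternating combs
\begin{equation}\label{eq:comb}
\hat x=\sum_k(-1)^kb_k\delta_k,\qquad b_k\ge0 .
\end{equation}
Such a measure is the unique minimal measure with its data, even among complex measures. Indeed, $\TV{\hat x}=\int\cos\pi t\dd\hat x$, so any competitor of no greater norm is supported on the integers. The data determine the masses at these $2m$ points.

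\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $n_j=\lceil2j/\rho\rceil$, and let $J$ be the largest index with $n_J<R$. Put $t_0=0$ and $t_{\pm j}=\pm(n_j+1/m)$ for $1\le j\le J$. These points are at least $\lfloor2/\rho\rfloor\ge4$ apart, and $|t_j-2j/\rho|<2$. An interval $I$ within one fundamental domain thus contains at most $\rho|I|/2+2$ of them, and a full period contains at most $\rho m$. So the density is at most $\rho$ with excess $4$.

Write $\mathsf s(\zeta)=\sin\frac{\pi\zeta}{2m}$ and $K=\mathsf s'/\mathsf s$, so that $K(u)=1/u+O(1/m)$ for $|u|\le m$. Define
\[
A(\zeta)=\prod_{j=1}^J\frac{\mathsf s(\zeta)^2-\mathsf s(n_j+1)^2}{\mathsf s(\zeta)^2-\mathsf s(t_j)^2},\qquad
Y(\zeta)=\frac1R\sum_v\big(K(v-\zeta)+K(v+\zeta)\big),
\]
where $v$ runs over the points of $\Z+\frac12$ in $(2R,3R)$. The periodic function $\pi AY/\sin\pi\zeta$ has only simple real poles. Let $h$ be the measure that places at each pole its residue. At $\pm i\infty$ the function $A$ is bounded and $Y$ tends to $0$, so $h$ annihilates $\cP_m$ by the residue theorem. Its mass at an integer $k$ is $(-1)^kA(k)Y(k)$. Set
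\[
\hat x=\delta_0+\sum_{|k|\le2R}h(\{k\})\delta_k,\qquad x=\delta_0-\sum_{j\ne0}h(\{t_j\})\delta_{t_j},\qquad r=-h|_{\{|t|>2R\}} .
\]
Then $\hat x-x-r=h$. We have $A\ge0$ at every integer, since no integer lies strictly between $t_j$ and $n_j+1$. Also $Y\ge1/(CR)$ on $[-2R,2R]$. Thus $\hat x$ has the form~\eqref{eq:comb}.

\emph{The error is large.} Let $k_0=0$, and $k_i=n_i+2$ for $1\le i\le J/2$. For $u\in[t_j,n_j+1]$ we have $|u\pm k_i|\ge1$ and $u\pm k_i=2(j\pm i)/\rho+O(1)$. Therefore
\begin{align*}
\log A(k_i)&=\sum_{j=1}^J\int_{t_j}^{n_j+1}\big(K(u-k_i)+K(u+k_i)\big)\dd u\\
&=\frac\rho2\sum_{1\le j\le J,\,j\ne i}\Big(\frac1{j-i}+\frac1{j+i}\Big)+O(1)=\rho\log\frac R{1+i}+O(1).
\end{align*}
The only integer in $N_0$ is $0$, and for $i\ge1$ the point $k_i$ is at distance at least $1$ from $T$. Hence
\begin{equation}\label{eq:large}
\hat x(N_0)-a_0\ge C^{-1}R^{\rho-1},\qquad\cE(\{k_i\})\ge C^{-1}R^{\rho-1}(1+i)^{-\rho}\quad(0\le i\le J/2).
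\end{equation}

\emph{The perturbation is small.} For $2R<|t|\le m$ we have $0<A(t)\le1$. The atoms of $r$ thus have size at most $\pi/R$ at $\pm v$, and at most $|Y(k)|$ at an integer $k$. Summing the harmonic series gives
\[
|Y(k)|\le\frac CR\Big(1+\Big|\log\frac{1+|k-2R|}{1+|k-3R|}\Big|\Big)\qquad\text{for }2R<k\le4R .
\]
For $4R<k\le m$ the identity $K(v-k)+K(v+k)=\frac\pi{2m}\,\mathsf s(2v)/(\mathsf s(v-k)\mathsf s(v+k))$ gives $|Y(k)|\le CR/k^2$. As $Y$ is even, for $1\le p<\infty$ and $L\ge2R$ we obtain
\begin{equation}\label{eq:small}
\Big(\sum_{L<|t|\le2L}|r(\{t\})|^p\Big)^{1/p}\le CRL^{1/p-2}.
\end{equation}
In particular $\TV r\le C$ and $\|r\|_{(p)}\le CR^{1/p-1}$.

The first claim of the theorem now follows from~\eqref{eq:large}. For $\tau=0$, the ratio of the two integrals in (i) is at least
\[
C^{-1}R^{\gamma+\rho-1}\sum_{i\le J/2}(1+i)^{-\gamma-\rho}.
\]
The ratio of the two norms in (ii) is at least
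\[
C^{-1}R^{\rho-1/p}\Big(\sum_{i\le J/2}(1+i)^{-p\rho}\Big)^{1/p}.
\]
These tend to infinity with $R$ when $\gamma\ge1-\rho$ and $1/\rho\le p<\infty$, respectively. For $p=\infty$ we use $\|r\|_{(\infty)}\le\|r\|_{(2/\rho)}$.

\subsection{Proof of Theorem~\ref{thm:threshold}(b)}

Take $\rho=1/2$, so that $t_j=4j+1/m$ for $j\ge1$. Multiply the triple $(\hat x,x,r)$ above by $\sqrt R$, and sum over the powers of two with $C\le R\le m/8$. We keep the same names for the sums. Then $\hat x$ still has the form~\eqref{eq:comb}, and $\hat x(N_0)-a_0\ge C^{-1}\log m$ by~\eqref{eq:large}.

By~\eqref{eq:small}, the atoms of $r$ in a dyadic range $L<|t|\le2L$ have $\ell_2$ norm at most $C\sum_{R\le L}(R/L)^{3/2}\le C$. All atoms of $r$ lie on the grid $\frac12\Z$, which has $4m\ge n$ points. The discrete Parseval identity gives $\|\Fn r\|_2\le V$, where $V=C\sqrt{m\log m}$.

It remains to make $\hat x$ the solution of~\eqref{eq:program} for an admissible noise vector. Let $e\in\C^n$ be the unit vector with $e(\pm m)=1/\sqrt2$, and use the real inner product on $\C^n$. Then $\langle\Fn\nu,e\rangle=\sqrt2\Re\int\cos\pi t\dd\nu$. Let
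\[
\mu=\theta\sum_{1\le j<m/32}\delta_{4j+1/m},
\]
with $\theta$ chosen so that $\langle\Fn\mu,e\rangle=2V$. Then $\theta\le CV/m$, and Parseval's identity gives $\|\Fn\mu\|_2\le CV$. The signal $x'=x+\mu$ satisfies~\eqref{eq:sep} and has the same amplitude at $0$ as $x$. The vector $g=\Fn(x'-\hat x)=\Fn\mu-\Fn r$ satisfies $\langle g,e\rangle\ge V$ and $\|g\|_2\le CV$. Define
\[
\delta=\frac{\|g\|_2^2}{2\langle g,e\rangle}\le CV,\qquad y=\Fn\hat x+\delta e,\qquad z=y-\Fn x'=\delta e-g .
\]
Expanding the square shows that $\|z\|_2=\delta$. Every feasible $\tilde x$ satisfies
\[
\sqrt2\,\TV{\tilde x}\ge\langle\Fn\tilde x,e\rangle\ge\langle y,e\rangle-\delta=\sqrt2\,\TV{\hat x},
\]
and equality forces $\Fn\tilde x=y-\delta e=\Fn\hat x$. So $\hat x$ is the unique solution. Its amplitude error at $0$ is at least $C^{-1}\log m$, and since $\delta\le C\sqrt{m\log m}$ this is at least a constant times $\delta\sqrt{\log n/n}$.

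\end{document}
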